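# On Random Forest and Pure Interactions: Classification and Two-Sample Testing with Many Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order expansion is derived for the prediction of a Random Forest with bootstrap samples and greedy Gini splits. The features are uniform on $\{-1,1\}^d$, and the two classes are equally likely and differ in a fixed number of coordinates. The sample size is polynomial in $d$, and $m=d^\gamma$ coordinates are tried per split, with $0<\gamma<1$. For trees of depth $H\asymp\log d$ with polynomially large leaves, the leading signal consists of the interactions of lowest order $k$, shrunk by the factor $mH^k/d^k$. Pure interactions are therefore classified optimally from polynomially many observations and trees, although greedy forests are known to need exponentially many observations in squared error. For a noiseless parity, the result is proved for Breiman's fully grown forest. With the default $m$, it suffices to have $d^{2k-1+\varepsilon}$ observations and trees, and at that sample size the exponent for the trees is sharp. In explicit parameter ranges, the limiting power of the sample-splitting and out-of-bag two-sample tests follows.

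## 1. Introduction

Hediger, Michel and Näf [1] test $H_0:P=Q$ by asking whether a Random Forest [2] can tell the two samples apart. Their Binomial test uses a held-out sample, and their hypoRF test compares the out-of-bag (OOB) error with its values under permuted labels. In their experiments the forest is strongest when the marginals differ, but it also detects changes that affect only the dependence structure. Their power analysis, like the general consistency result of Kim et al. [3], assumes that the classifier beats chance. It leaves open when a Random Forest does so.

For changes in dependence, existing theory points the other way. A greedy split inspects one coordinate at a time, so it gets no signal from a pure interaction [4, 5, 6]. The closest work is that of Tan, Klusowski and Balasubramanian [7]. For uniform binary features, they prove that greedy trees and forests need $\exp(\Omega(d))$ observations to estimate a parity of two or more coordinates in squared error, even without noise. Positive results for greedy forests typically assume additivity [8, 9] or another source of marginal signal [4, 10, 11]. The standard limit theorems use subsampling [12] or honest trees [13].

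We determine the leading term of the forest's prediction in the model of [7], with splits and leaf values computed from the same bootstrap sample. The forest does estimate a pure interaction, but multiplied by a factor that tends to zero. This is fatal in squared error. It is harmless for classification if the noise fitted by the trees averages to something smaller still. That shrinkage can spare a classifier is an old observation [14], also made for overparametrized linear models [15]. The difficulty here is to bound the noise of adaptively grown trees that share one data set.

### 1.1. Contributions

All results concern the model and growth conditions of Section 2.

- For depth-limited forests and every fixed sparse alternative, we find the leading signal with its exact constant (Theorem 1). We do the same for Breiman's fully grown forest on a noiseless parity (Theorem 2).
- We deduce that Breiman's forest classifies noiseless parities from polynomially many observations, and we locate the threshold in the number of trees (Corollary 2).
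- For the depth-limited probability forest with cutoff $1/2$, we locate the threshold in the sample size. The empirical cutoff proposed in [1] succeeds with polynomially fewer observations, although the classes are equally likely (Corollary 1).
- We obtain the limiting power of the two tests of [1] in explicit parameter ranges. It can be zero even when the marginals differ (Corollary 3).

### 1.2. Motivational example

Consider a binary version of the opening example of [1]. All coordinates are fair signs. The first two have correlation $-\theta$ under $P$ and $\theta$ under $Q$, and everything else is independent. Take $m=\lfloor\sqrt d\rfloor$ and a large probability forest of depth $H$.

The forest's estimate of $\theta z_1z_2$ contains this function with a coefficient of about $H^2/d^{3/2}$, so its squared error is asymptotically that of a constant. With cutoff $1/2$, its classification error nevertheless tends to the Bayes error if $N\gg d^3/H^4$. It tends to $1/2$ if $N\ll d^3/H^4$. With the cutoff of [1] and leaves of size at least $\sqrt d$, it suffices that $N\ge d^{5/2+\varepsilon}$.

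## 2. Framework

### 2.1. The model

The data $D_N$ are $N$ iid copies of $(\mathbf Z,y)$, where $\mathbf Z$ is uniform on $\{-1,1\}^d$, $y\in\{-1,1\}$, and $\mathbb E[y\mid\mathbf Z]=f(\mathbf Z)$. The function $f\neq0$ has mean zero, depends only on the coordinates in $[s]=\{1,\dots,s\}$, and is fixed as $d\to\infty$. The classes are thus equally likely, and $P$ and $Q$ have densities $1-f$ and $1+f$.

Write $f=\sum_{A\subset[s]}\hat f(A)\chi_A$, where $\chi_A(z)=\prod_{j\in A}z_j$. Let $k$ be the smallest $|A|$ with $\hat f(A)\ne0$. Equivalently, $k$ is the smallest dimension in which some marginal of $P$ differs from that of $Q$. With $\operatorname{sgn}0=0$, put
$$
f_k=\sum_{|A|=k}\hat f(A)\chi_A,\qquad f_k^*=\sum_{|A|=k}\operatorname{sgn}(\hat f(A))\,\chi_A .
$$

### 2.2. The forest

Each tree receives a bootstrap sample, with multiplicities $w_i$. At each node $V$, a uniformly chosen set of $m$ coordinates is *offered*. Among those not constant on $V$, the one with the largest Gini decrease is selected, with ties broken at random. With sums over $i\in V$, put
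$$
W=\sum w_i,\quad Y=\sum w_iy_i,\quad U_j=\sum w_iZ_{ij},\quad T_j=\sum w_iy_iZ_{ij}.
$$
Maximizing the Gini decrease is the same as maximizing the score
$$
G_j=\frac{|T_j-YU_j/W|}{\sqrt{1-U_j^2/W^2}}. \tag{1}
$$
A node is a leaf if it is pure or all offered coordinates are constant on it. We consider three versions of the tree prediction $t(x)$.

- In the *probability forest*, trees also stop at depth $H$ and return the mean label $Y/W$ of the leaf.
- In the *voting forest*, trees also stop at depth $H$ and return the majority label of the leaf.
- In *Breiman's forest*, trees have no depth limit and return the majority label of the leaf.

Let $\hat t_B$ be the average of $B$ trees, $\bar t(x)=\mathbb E[t(x)\mid D_N]$, and $\bar y=N^{-1}\sum y_i$. The classifier with *cutoff $1/2$* is $\hat g=\operatorname{sgn}\hat t_B$. The one with *cutoff $\hat\pi$*, the empirical class frequency used in [1], is $\hat g=\operatorname{sgn}(\hat t_B-\bar y)$. Tied votes are decided by a fair coin.

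Throughout, for constants $0<\gamma<1$ and $0<\sigma<a$, we assume
$$
m=d^{\gamma+o(1)},\qquad N=d^{a+o(1)},\qquad N2^{-H}=d^{\sigma+o(1)}, \tag{2}
$$
and we put
$$
\mu=\frac{mH^k}{d^k},\qquad \kappa=k-\gamma .
$$
Thus $\mu=d^{-\kappa+o(1)}$. For Breiman's forest the last condition in (2) is dropped, and $\mu$ is defined with $H=\log_2N$.

## 3. An expansion of the forest

In both theorems, the bounds on the remainders are uniform in $x\in\{-1,1\}^d$.

**Theorem 1.** *Assume (2). The probability forest satisfies*
$$
\bar t(x)=\bar y+\mu\,(f_k(x)+R_1)+R_2,\qquad \mathbb E|R_1|\to0,\qquad \mathbb ER_2^2\le\frac{d^{o(1)}}N\Big(\frac md+\frac{2^H}N\Big).
$$
*The voting forest satisfies*
$$
\bar t(x)=\mu\,(f_k^*(x)+R_1)+R_2,\qquad \mathbb E|R_1|\to0,\qquad \mathbb ER_2^2\le d^{o(1)}2^{-H}.
$$

**Theorem 2.** *Assume the first two conditions in (2), and let $y=Z_1\cdots Z_k$. Breiman's forest satisfies*
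$$
\bar t(x)=\mu\,(x_1\cdots x_k+R_1)+R_2,\qquad \mathbb E|R_1|\to0,\qquad \mathbb ER_2^2\le d^{o(1)}/N.
$$

The factor $\mu$ has a simple explanation. To see an interaction of order $k$, the path to $x$ must select $k-1$ of its coordinates by accident, each with probability about $1/d$ per level. The last coordinate then only has to be offered, which has probability $m/d$ per level.

Most of the work goes into $R_2$. We first study a chain in which every candidate coordinate is new. It forgets the sign of the labels at the rate $2^{-1/2}$ per level, up to logarithms, despite the greedy selection (Lemma 4). Coordinates that are offered twice, within one tree or across two, are then treated as a perturbation of this chain (Proposition 1).

## 4. Application

### 4.1. Classification

We say that the forest *learns* a classifier $g$ if $\mathbb P(\hat g(\mathbf Z)\ne g(\mathbf Z))\to0$ for a new observation. Its *error* is $\mathbb P(\hat g(\mathbf Z)\neq y)$. Let $\Phi$ be the standard normal distribution function.

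**Corollary 1.** *Assume (2) and $B\mu^2\to\infty$. In (a) and (b) suppose that $f_k$ has no zeros, and in (c) that $f_k^*$ has none.*

*(a) If $\mu\sqrt N\to\beta\in[0,\infty]$, the error of the probability forest with cutoff $1/2$ tends to $\mathbb E\,\Phi(-\beta yf_k(\mathbf Z))$. For $\beta=0$ this is $1/2$. For $\beta=\infty$ the forest learns $\operatorname{sgn}f_k$.*

*(b) With cutoff $\hat\pi$, the probability forest learns $\operatorname{sgn}f_k$ if $a>2\kappa-\min(1-\gamma,\sigma)$.*

*(c) With either cutoff, the voting forest learns $\operatorname{sgn}f_k^*$ if $a-\sigma>2\kappa$.*

For a pure interaction $f=\theta\chi_A$, both limits are the Bayes classifier.

**Corollary 2.** *In the setting of Theorem 2, let $a>2\kappa$ and use cutoff $1/2$. The error of Breiman's forest tends to $0$ if $B\mu^2\to\infty$, and to $1/2$ if $B\mu^2\to0$.*

For the default $m=\lfloor\sqrt d\rfloor$ we have $2\kappa=2k-1$.

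### 4.2. Two-sample tests

Both tests of [1] use the average of the two class-wise errors. The Binomial test rejects if its held-out value is below $1/2+\hat\sigma\Phi^{-1}(\alpha)$, where $\hat\sigma$ is the estimated standard error. The hypoRF test ranks its OOB value among those from a fixed number, at least $1/\alpha$, of label permutations.

**Corollary 3.** *Suppose that the forest learns $g$ by Corollary 1 or 2, and put $\Gamma=\mathbb E[f(\mathbf Z)g(\mathbf Z)]$.*

*(a) If the held-out sample size tends to infinity, the power of the Binomial test tends to $1$ when $\Gamma>0$ and to $0$ when $\Gamma<0$.*

*(b) The same holds for hypoRF in case (c) of Corollary 1, provided that $|f|<1$ somewhere and $B\le d^{-\varepsilon}2^H$ for some $\varepsilon>0$.*

A pure interaction has $\Gamma=|\theta|>0$, so it is detected whatever its order. In contrast, take
$$
f=0.05\,(z_1+z_2+z_3)+0.75\,z_1z_2z_3 .
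$$
Three marginals differ, and the forests of Corollary 1 learn $g=\operatorname{sgn}(z_1+z_2+z_3)$. Since $g=(z_1+z_2+z_3-z_1z_2z_3)/2$, we get $\Gamma=-0.3$. The error tends to $0.65$, and under the conditions of Corollary 3 the power of both tests tends to zero.

## 5. Discussion

In this model, marginal signal is not necessary for a Random Forest to classify or to test. To first order, a depth-limited forest uses the lowest-order difference between $P$ and $Q$ and ignores the rest. This is ideal for a pure interaction. It can be worse than guessing when a weak low-order effect accompanies a strong high-order one.

Several questions remain open. The proofs use independent, balanced binary features, and fully grown trees are covered only without label noise. The sample-size threshold is shown to be sharp only for the probability forest with cutoff $1/2$. For the tests our conditions are only sufficient, since a test can have power even when the error tends to $1/2$.

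## Appendix A. Proofs

### A.1. Conventions and auxiliary results

Fix $x$, and put $\Lambda=\log^2d$ and $n_h=N2^{-h}$. We write $u\lesssim v$ if $u\le\Lambda^Cv$ for large $d$, where $C$ depends only on fixed parameters. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

The depth $H$ always satisfies (2). For Breiman's forest it is an auxiliary depth. To cover OOB predictions, we allow the bootstrap to make $N$, $N+1$ or $N+2$ draws.

We keep splitting pure nodes, which changes no prediction. Only the path to $x$ matters, so we draw one candidate set $M_h$ per level. Constant columns get score $-1$. Ties are broken by independent uniform tags, one for each level and coordinate.

A tree has at most $N$ nodes at depth $h$, so a uniform test point reaches that depth with probability at most $N2^{-h}$. By symmetry of the coordinates outside $[s]$, the point $x$ does so with probability at most $2^sN2^{-h}$. We may therefore truncate every tree at depth $\lceil\Lambda\rceil$.

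For a set $I$ of coordinates,
$$
\mathbb P(I\subset M_0\cup\dots\cup M_{h-1})\le(hm/d)^{|I|}. \tag{3}
$$
Consider the candidate sets of two independent trees. By the hypergeometric tail bound, for some $c>0$, w.o.p.
$$
\text{each set shares at most } \Lambda^C(1+m^2/d)\le md^{-c}\text{ coordinates with the union of the others.} \tag{4}
$$

A node is a set of in-bag rows. Each row has a type $\tau=(w,y)$, and $c_\tau$ counts the rows of that type. Put $\lambda_\tau(h)=n_h/(2e\,w!)$. A node is *regular at depth $h$* if all weights are at most $\Lambda$ and, for all types with $1\le w\le\Lambda$,
$$
|c_\tau-\lambda_\tau(h)|\le20\Lambda\big(\sqrt{\lambda_\tau(h)}+\Lambda\big). \tag{5}
$$
Regularity is preserved when all labels are flipped. A regular node has $|V|\lesssim n_h+1$ and $|Y|\lesssim\sqrt{n_h}+1$. If $h\le H$, it also has $W\asymp n_h$ and at least $n_h/3$ rows of weight one. If moreover both children under coordinate $j$ are regular, then (1) gives
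$$
|T_j|,\,|U_j|\lesssim\sqrt{n_h},\qquad \big|G_j-|T_j|\big|\lesssim1. \tag{6}
$$

**Lemma 1.** *(a) W.o.p., all weights are at most $\Lambda$, and every subcube $\mathcal C$ fixing $h\le2H+1$ coordinates satisfies (5) with $\lambda_\tau(h)$ multiplied by $1+y\bar f(\mathcal C)$. Here $\bar f(\mathcal C)$ is the mean of $f$ on $\mathcal C$. In particular, $\mathcal C$ is regular if $\bar f(\mathcal C)=0$, and for $h\le H$ its mean label is $\bar f(\mathcal C)+o(1)$.*

*(b) If a regular node is split by an independent uniform column, both children are regular w.o.p.*

*Proof.* (a) The weights are iid Poisson(1) variables conditioned on their sum, an event of probability at least $c/\sqrt N$. Without the conditioning, a weight above $\Lambda$ has negligible probability, and $c_\tau$ is binomial with the stated mean. By Bernstein's inequality each bound fails with probability at most $2e^{-\Lambda^2}$. There are $e^{O(\Lambda)}$ subcubes.

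(b) Write $\lambda=\lambda_\tau(h)$, so that $\sqrt{c_\tau}\le\sqrt\lambda+10\Lambda$. By Hoeffding's inequality, a child's count is w.o.p. within $\Lambda\sqrt{c_\tau}$ of $c_\tau/2$. Its distance from $\lambda/2$ is then at most $11\Lambda\sqrt\lambda+20\Lambda^2\le20\Lambda(\sqrt{\lambda/2}+\Lambda)$. ∎

The next lemma is an elementary lattice analogue of the anti-concentration of maxima in [16].

**Lemma 2.** *Let $T_1,\dots,T_{m'}$, with $2\le m'\le d$, be iid weighted sums of fair signs. Suppose that at least $n/4$ coefficients have modulus one, where $n\ge d^c$. For $1\le\delta\le\sqrt n/\Lambda$, up to a negligible term,*
$$
\mathbb P\big(|T_1|\ge\max_j|T_j|-\delta\big)\le\frac{1+C\Lambda\delta/\sqrt n}{m'} .
$$
*Up to a negligible term, the probability that two of the $|T_j|$ are within $\delta$ of the maximum is at most $C\Lambda\delta/\sqrt n$.*

*Proof.* Write $T_1=S+S'$, where $S$ is a sum of $n'\ge n/4$ fair signs and is independent of $S'$. W.o.p. $|S|\le\Lambda\sqrt{n'}$. Also
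$$
\frac{\mathbb P(S=u)}{\mathbb P(S=u+2)}=\frac{n'+u+2}{n'-u}.
$$
Shifting $S$ by an even integer in $(\delta,\delta+2]$ gives, for all $v\ge0$ and up to a negligible term,
$$
\mathbb P(|T_1|\ge v-\delta)\le2\,\mathbb P(T_1\ge v-\delta)\le(1+C\Lambda\delta/\sqrt n)\,\mathbb P(|T_1|>v).
$$
Take $v=\max_{j\ge2}|T_j|$ and use exchangeability. For the second claim, the number of indices within $\delta$ of the maximum is at least one, and the first claim bounds its mean. ∎

**Lemma 3.** *Let $r$ be fixed. Let columns $j_1,\dots,j_r$, with their tags, be uniform and independent of each other and of a σ-field $\mathcal G$. Let the node $V_l$ be determined by $\mathcal G$ and the columns and tags of $j_1,\dots,j_{l-1}$. Suppose that $j_l$ has at least $m/2$ rival columns, which are $\mathcal G$-measurable and, given $V_l$, iid uniform. Then, up to a negligible term, the probability that every $j_l$ beats its rivals at $V_l$ is at most $(\Lambda/m)^r$.*

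*Proof.* Given $\mathcal G$ and the earlier columns, let $\pi_l$ be the probability that $j_l$ wins. Because of the tags, $\pi_l$ is distributed as the minimum of at least $m/2$ independent uniform variables. Hence $\mathbb P(\pi_l>\Lambda/m)\le e^{-\Lambda/2}$. Intersect the $l$-th event with $\{\pi_l\le\Lambda/m\}$ and condition successively. ∎

We now define the *fresh chain*. Fix integers $m_h\in[m/2,m]$. At a regular node of depth $h<H$, draw $m_h$ independent uniform columns, split on the best, and choose a side by a fair coin. The chain is killed on reaching an irregular node, and all functions vanish after killing. Let $K_h$ be its transition operator, and put $K_{g,h}=K_g\cdots K_{h-1}$.

**Lemma 4.** *Let $g\le h\le H$. Let $\varphi$ be a function of the counts $(c_\tau)$ that changes sign when all labels are flipped. Then*
$$
\|K_{g,h}\varphi\|_\infty\lesssim2^{-(h-g)/2}\|\varphi\|_\infty .
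$$

*Proof.* **Step 1: one transition.** Let $V,V'$ be regular at depth $l<H$, and put $\delta_\tau=|c_\tau-c'_\tau|$. We claim that the total variation distance between the laws of their next count vectors is
$$
\lesssim\eta:=\sum_\tau\frac{\delta_\tau}{\sqrt{\lambda_\tau(l)+1}} . \tag{7}
$$
We may assume $0<\eta\le\Lambda^{-2}$. Then $\delta_\tau\neq0$ forces $\lambda_\tau(l)+1\ge\Lambda^4$ and $c_\tau\asymp c'_\tau\asymp\lambda_\tau(l)$. By symmetry, we may let both chains follow the side $+1$.

A column is summarized by its counts $b_\tau$ on that side, which are independent $\operatorname{Bin}(c_\tau,1/2)$ variables. Increasing $c$ by one multiplies the binomial probability of $b$ by
$$
\frac{c+1}{2(c+1-b)}=1+O(\Lambda/\sqrt c)\qquad\text{if }|b-c/2|\le2\Lambda\sqrt c .
$$
So the two laws of $(b_\tau)$ have likelihood ratio $1+O(\Lambda\eta)$ outside a negligible set. Couple them maximally, independently across columns. Given all columns of one chain, each is mismatched with probability $O(\Lambda\eta)$. Hence both selected columns are matched, except with probability $O(\Lambda\eta)$.

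A matched column satisfies $|T_j-T'_j|\le\Lambda\sum\delta_\tau$. If the chains select different matched columns, then by (6) two of the $|T_j|$ lie within $\Lambda^C\sum\delta_\tau$ of the maximum. By Lemma 2 this has probability $\lesssim\sum\delta_\tau/\sqrt{n_l}\lesssim\eta$, a bound that is trivial outside the range of that lemma. This proves (7).

**Step 2: a node and its mirror image.** Let $g<h$ and $u_l=K_{l,h}\varphi$. Let $V$ be regular at depth $g$, and let $V'$ be its image under flipping all labels. Then $2u_g(V)=u_g(V)-u_g(V')$.

Represent the two nodes so that they share $\min(c_\tau,c'_\tau)$ rows of each type. The number of unshared rows of type $\tau$ is $\lesssim\sqrt{\lambda_\tau(g)}+1$. Run both chains with the same columns, tags and coins, until they select different columns or reach depth $h-1$. Killing has negligible probability by Lemma 1(b).

Let $r_l$ be the number of unshared rows at depth $l$, set to zero once the chains have separated. The coin keeps each row with probability $1/2$, so $\mathbb Er_l\lesssim n_l/\sqrt{n_g}$.

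Identical nodes never separate. Otherwise, w.o.p. $|T_j-T'_j|\le\Lambda^2\sqrt{r_l}$ for all $j$. By (6) and Lemma 2, the chains separate at level $l$ with conditional probability $\lesssim\sqrt{r_l/n_l}$. Since $r_l$ is an integer, $\mathbb E\sqrt{r_l}\le\min(\mathbb Er_l,\sqrt{\mathbb Er_l})$. The probability of separating at level $l$ is therefore
$$
\lesssim\min\big(\sqrt{n_l/n_g},\ n_g^{-1/4}\big).
$$

If the chains reach depth $h-1$ together, we use (7). The mean of $\eta$ on that event is
$$
\lesssim\sum_\tau 2^{-(h-g)}\frac{\sqrt{\lambda_\tau(g)}+1}{\sqrt{\lambda_\tau(h-1)+1}}\lesssim2^{-(h-g)/2}.
$$
Along each chain, $u_l$ is a martingale. Stopping at separation or at depth $h-1$, and writing $e_l=\sqrt{n_l}\,\|u_l\|_\infty$, we obtain
$$
e_g\le\Lambda^C\Big(e_h+\max_{g<l<h}\min\{1,n_g^{1/4}n_l^{-1/2}\}\,e_l\Big). \tag{8}
$$

**Step 3: iteration.** Let $\Psi(n)$ be the maximum of $e_h$ and all $e_l$ with $l\le h$ and $n_l\le n$. In (8), a term with $n_l>n_g^{3/4}$ has coefficient at most $\Lambda^Cn_H^{-1/8}\le1/2$. Hence
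$$
\Psi(n)\le2\Lambda^C\Psi(n^{3/4})+\tfrac12\Psi(n),
$$
so $\Psi(n)\le4\Lambda^C\Psi(n^{3/4})$. By (2), boundedly many iterations lead from $N$ to a value below $n_H$, where $\Psi=e_h$. Thus $e_g\lesssim e_h$. ∎

### A.2. Proofs to Section 3

For $A\subset[s]$, let $t^A$ be the prediction at $x$ when the coordinates in $[s]\setminus A$ are deleted from every candidate set. If $|A|\le k$, the data visible to this tree have regression function $\theta\chi_A$, where $\theta=\hat f(A)$. In particular, the labels are pure noise to it if $|A|<k$. Let $J$ be the set of coordinates split along its path, and $J_H$ the set of the first $H$ of them.

**Proposition 1.** *Let $|A|\le k$. Put $\nu=t^A$ if $\theta=0$, and $\nu=t^A\,\mathbb I\{A\not\subset J\}$ otherwise. For all three forests,*
$$
\mathbb E\big(\mathbb E[\nu\mid D_N]\big)^2\lesssim2^{-H}.
$$
*For the probability forest,*
$$
\mathbb E\big(\mathbb E[\nu\mid D_N]-\bar y\big)^2\le d^{o(1)}N^{-1}(m/d+1/n_H).
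$$
*The statement includes the case $f=0$, $s=0$, $A=\emptyset$.*

*Proof.* **Step 1: a symmetry.** If $\theta=0$, let $\iota$ flip all labels. If $\theta\ne0$, split $\nu$ into the terms $t^A\,\mathbb I\{J\cap A=A'\}$ with $A'\subsetneq A$, and treat each separately. For such a term, choose $j_0\in A\setminus A'$, and let $\iota$ flip all labels and column $j_0$. In both cases, $\iota$ preserves the law of the visible data and all scores, and it changes the sign of the term. For $\theta=0$, all references to $j_0$ below are to be ignored.

**Step 2: two trees.** For a function $\xi$ of a tree, $\mathbb E(\mathbb E[\xi\mid D_N])^2=\mathbb E[\xi_1\xi_2]$, where $\xi_1,\xi_2$ come from two independently randomized trees on the same data.

Condition on the candidate sets of both trees. Let $F$ consist of $A$ and all coordinates outside $[s]$ that are offered more than once. Call these coordinates *frozen*, and the other offered coordinates outside $[s]$ *fresh*. Given the labels, the weights and the frozen columns, the two trees are independent. By Cauchy–Schwarz, it suffices to bound the second moment of the corresponding conditional mean of $\xi_1$.

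For the first tree, put
$$
\rho=\max_h\frac{|M_h\cap F|}m,\qquad \rho_1=2\rho+\mathbb I\{j_0\text{ is offered}\}.
$$
Then $\mathbb E\rho_1\lesssim m/d$. By (3) and (4), there is a constant $r_0$ such that, outside an event of probability $O((Nd)^{-2})$, we have $\rho\le d^{-c}$ and no coordinate is offered more than $r_0$ times. Fix such candidate sets.

**Step 3: a Markov chain.** The state at depth $h$ is $(V,I,z)$. Here $V$ is the node with its types, $I$ is the set of frozen coordinates split so far, and $z$ holds the frozen columns on $V$. This is a Markov chain, since each fresh column is used once. Kill it when $j_0$ is selected, or when it reaches an irregular node at depth at most $H$. By Lemma 1(a), killing changes our term only with negligible probability.

Given $(V,I)$, define a *reference law* for $z$. Under it the rows are independent, and row $i$ has the law of $\mathbf Z_F$ given $y=y_i$ and $\mathbf Z_I=x_I$. It has the following properties.

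- At the root it is the true conditional law.
- Each single column outside $I\cup\{j_0\}$ is uniform.
- Given such a column $j$, the child $\{i:Z_{ij}=x_j\}$ has the reference law for $I\cup\{j\}$.

Let $\|\varphi\|_p$ be the supremum, over regular $V$ and $I\not\ni j_0$, of the $p$-norm of $\varphi(V,I,\cdot)$ under this law. All functions below are symmetric in the rows and odd under $\iota$. The transition operators preserve both properties.

Write the transition operator as $K_h+\Delta_h$. Here $K_h$ ignores the frozen candidates, so it is the fresh chain carrying $z$ along. If $\mathcal W_h$ is the event that a frozen candidate wins, then
$$
\Delta_h\varphi=\mathbb E\big[\mathbb I_{\mathcal W_h}\{\varphi(\text{child under the winner})-\varphi(\text{child under the best fresh column})\}\,\big|\,\text{state}\big].
$$

We claim that for fixed $p\ge2$,
$$
\|K_{g,h}\varphi\|_p\lesssim2^{-(h-g)/2}\|\varphi\|_p. \tag{9}
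$$
Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ is the mean under the reference law. For fixed $I$, $\varphi_0$ is an odd function of the counts, so Lemma 4 applies to it.

For $\varphi_1$, grow the entire fresh tree from depth $g$ to depth $h$. It is independent of $z$, and the chain ends in a uniformly chosen one of its $2^{h-g}$ disjoint nodes. Given this tree, the values of $\varphi_1$ at these nodes are independent and centered. The Marcinkiewicz–Zygmund inequality bounds the $p$-norm of their average by $C_p2^{-(h-g)/2}\|\varphi_1\|_p$. This proves (9).

Next we claim that
$$
\|\Delta_h\varphi\|_p\le2\|\varphi\|_p,\qquad \|\Delta_h\varphi\|_2\le2\rho_1^{1/2-1/p}\|\varphi\|_p. \tag{10}
$$
A frozen column outside $I\cup\{j_0\}$ beats all fresh ones with probability at most $2/m$. Hence $\mathbb P(\mathcal W_h)\le\rho_1$ under the reference law. Condition on this column and on the fresh ones, use the third property above, and sum over the frozen candidates. This shows that the first term in the definition of $\Delta_h$ has $p$-th moment at most $2\rho\|\varphi\|_p^p$. The second has $p$-th moment at most $\|\varphi\|_p^p$. Jensen's and Hölder's inequalities give (10).

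**Step 4: expansion.** Let $u_h$ be the conditional mean of our term given the state at depth $h$. Then
$$
u_g=K_{g,H}u_H+\sum_{h=g}^{H-1}K_{g,h}\Delta_hu_{h+1}.
$$
Apply this identity $q$ times, where $q$ is a constant chosen below. Then $u_0-K_{0,H}u_H$ is a sum of $\lesssim1$ terms of the two forms
$$
K_{0,h_1}\Delta_{h_1}\cdots\Delta_{h_r}K_{h_r+1,H}u_H\quad(1\le r<q),\qquad K_{0,h_1}\Delta_{h_1}\cdots\Delta_{h_q}u_{h_q+1},
$$
with fresh transitions between consecutive $\Delta$'s. By (9) and (10), a term of the first form has 2-norm $\lesssim\rho_1^{1/2-1/p}2^{-H/2}\|u_H\|_\infty$.

A term of the second form is bounded by a sum of $2^q$ conditional probabilities. Each is the probability that frozen candidates win at all of $h_1,\dots,h_q$, along a path that follows either the winner or the best fresh column at each of these levels.

Take a union bound over the sequence of winners. It contains $r\ge q/r_0-k$ distinct coordinates outside $A$, and there are at most $C_q(\rho m)^r$ sequences with a given $r$. Fix a sequence and force the path to follow it. At the first appearance of one of these $r$ coordinates, the node is determined by the labels, weights, fresh columns, columns in $A$ and earlier winners. Lemma 3 therefore bounds the probability of the sequence by $(\Lambda/m)^r$, up to a negligible term.

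Since $\rho\le d^{-c}$, a large constant $q$ makes the second moment of all these terms $O((Nd)^{-2})$. Thus
$$
\|u_0-K_{0,H}u_H\|_2\lesssim\rho_1^{1/2-1/p}2^{-H/2}\|u_H\|_\infty+(Nd)^{-1}, \tag{11}
$$
where the norm is now taken at the root, with $I=\emptyset$. As $|u_H|\le1$, (9) and (11) prove the first claim.

**Step 5: the probability forest.** Here $\|u_H\|_\infty\lesssim n_H^{-1/2}$, so the right side of (11) is $\lesssim\rho_1^{1/2-1/p}N^{-1/2}+(Nd)^{-1}$. Along the fresh chain $I$ stays empty. Summed over the terms of Step 1, the main term is therefore $K_{0,H}\psi$, where $\psi=Y/W$.

For a split on $j$, the unweighted average of the two child means is
$$
\psi-\frac{U_j}W\cdot\frac{T_j/W-\psi U_j/W}{1-U_j^2/W^2}.
$$
By (6), $\|K_h\psi-\psi\|_\infty\lesssim1/n_h$. This difference is an odd function of the counts, so telescoping and Lemma 4 give
$$
\|K_{0,H}\psi-\psi\|_\infty\lesssim\sum_{h<H}2^{-h/2}/n_h\lesssim(Nn_H)^{-1/2}.
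$$
At the root, $\mathbb E[\psi\mid D_N]=\bar y$. Apply Step 2 after subtracting the root value of $\psi$. We have $\mathbb E\rho_1^{1-2/p}\lesssim(m/d)^{1-2/p}$, and $p$ is arbitrary. The second claim follows. ∎

**Proposition 2.** *Let $|A|=k$ and $\theta\neq0$. For the tree $t^A$,*
$$
\mathbb E\Big|\frac{\mathbb P(A\subset J_H\mid D_N)}{mH^k/d^k}-1\Big|\to0 .
$$

*Proof.* **Upper bound on the mean.** We compare with a path that is symmetric in the coordinates, an idea taken from [7]. Suppose that $j$ is the last element of $A$ to be selected, at level $h$. Then $j\in M_h$, and the first $h$ splits are those of $t^{A\setminus\{j\}}$. That tree sees pure noise, so its $d'=d-s+k-1$ admissible coordinates are exchangeable. Hence
$$
\mathbb P(A\subset J_H)\le\frac{km}d\sum_{h<H}\binom h{k-1}\Big/\binom{d'}{k-1}=(1+o(1))\frac{mH^k}{d^k}. \tag{12}
$$

**Reduction.** Put $h_0=\lceil\sqrt{\log d}\rceil$. Choose distinct levels $h_i\in[h_0,H)$ for $i\in A$. Let $j$ have the largest level, and put $A'=A\setminus\{j\}$. Let $\mathcal E$ be the event that each $i\in A$ is first offered at level $h_i$, and that $t^{A'}$ selects each $i\in A'$ at that level.

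These $(1+o(1))H^k$ events are disjoint. On $\mathcal E$, the trees $t^A$ and $t^{A'}$ reach the same node at depth $h_j$. On the event of Lemma 1(a), coordinate $j$ has score $(|\theta|+o(1))n_{h_j}$ there, while all other scores are $\lesssim\sqrt{n_{h_j}}$. So $\mathcal E$ implies $A\subset J_H$, outside a negligible event.

In view of (12), it suffices to show that $\mathbb P(\mathcal E\mid D_N)/(m/d^k)\to1$ in mean square, uniformly in the levels.

**First moment.** Let $\mathcal E^\circ$ be the event that $j$ is not offered before $h_j$, and that at each level $h_i$, $i\in A'$, the tree $t^{A'}$ selects a coordinate not offered before. By exchangeability,
$$
\mathbb P(\mathcal E)=(1+o(1))\,\mathbb P(\mathcal E^\circ)\,m/d^k.
$$
If a previously offered coordinate is selected at level $h$, the node is the one reached when that coordinate is deleted. By Lemma 3 with $r=1$, each such coordinate is selected with probability $\lesssim1/m$. Together with (3), (4) and Lemma 1(a), this gives $\mathbb P(\mathcal E^\circ)\to1$.

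**Second moment.** We bound the probability that $\mathcal E$ holds for two trees on the same data. The conditions on their candidate sets have probability at most $(m/d)^{2k}$. Fix candidate sets satisfying them and (4). The remaining conditions involve only the labels and the columns in $A'$ or outside $[s]$, which are all independent and uniform.

Run the first tree. Let $\mathcal C$ be its subcube at depth $h_0$, and reveal the columns in $A'$ only on rows in $\mathcal C$. At level $h_i$, column $i$ is exchangeable with $(1-o(1))m$ unread rivals. It wins with conditional probability at most $(1+o(1))/m$.

Now run the second tree, and let $V$ be its node at level $h_i$. By (3), w.o.p. fewer than $h_0/2$ of the coordinates defining $\mathcal C$ are offered to it. Then $V\cap\mathcal C$ fixes at least $h_i+h_0/2$ coordinates.

Let $T^\circ$ denote the sum $T$ over $V\setminus\mathcal C$. By Lemma 1(a) and (6), w.o.p. this set has at least $n_{h_i}/4$ rows of weight one, and the scores of $i$ and its unread rivals differ from $|T^\circ|$ by at most
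$$
\delta=\Lambda^C\big(2^{-h_0/4}\sqrt{n_{h_i}}+1\big).
$$
On $V\setminus\mathcal C$, column $i$ is also unread, and $\Lambda\delta/\sqrt{n_{h_i}}\to0$. By Lemma 2, the conditional probability that $|T_i^\circ|$ is within $2\delta$ of the maximum over these columns is at most $(1+o(1))/m$.

Multiplying the $2(k-1)$ conditional bounds and adding the negligible events gives
$$
\mathbb E\,\mathbb P(\mathcal E\mid D_N)^2\le(1+o(1))(m/d^k)^2. \qquad ∎
$$

**Proof of Theorem 1.** Use the same weights, candidate sets and tags for all $t^A$. By inclusion–exclusion,
$$
t(x)=\sum_{A\subset[s]}\partial_At,\qquad \partial_At=\sum_{A'\subset A}(-1)^{|A\setminus A'|}t^{A'}. \tag{13}
$$

Let $|A|>k$. If some $j\in A$ is selected by none of the trees $t^{A'}$ with $A'\subset A$, the terms of $\partial_At$ cancel in pairs. Otherwise all of $A$ is offered, which has probability $\lesssim(m/d)^{k+1}$ by (3).

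In that case, order $A$ as $j_1,j_2,\dots$ by the first level at which one of these trees selects the coordinate. Then $j_l$ wins at a node of $t^{A_l}$ for some $A_l\subset\{j_1,\dots,j_{l-1}\}$. The columns $j_1,\dots,j_{k-1}$ are uniform and independent of the labels and of the columns outside $[s]$. There are $\lesssim1$ choices of the order, the levels and the sets $A_l$. Given the candidate sets, apply Lemma 3, taking the newly offered coordinates outside $[s]$ as rivals. This gives
$$
\mathbb E|\partial_At|\lesssim(m/d)^{k+1}m^{1-k}=\frac m{d^k}\cdot\frac md,
$$
so $\mathbb E|\partial_At|=o(\mu)$.

Now let $|A|\le k$. If $\hat f(A)\ne0$ and $A\subset J$, Lemma 1(a) shows that the leaf of $t^A$ has mean label $\hat f(A)\chi_A(x)+o(1)$ w.o.p. For the probability forest, Propositions 1 and 2 therefore give, for every $|A|\le k$,
$$
\mathbb E[t^A\mid D_N]=\bar y+\mu\big(\hat f(A)\chi_A(x)+R_1\big)+R_2,
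$$
with remainders as in the theorem. Insert this into the terms of (13) with $|A|\le k$. The term $\bar y$ survives only in $\partial_\emptyset t$, and each set of size $k$ contributes its signal once.

For the voting forest, replace $\hat f(A)$ by its sign and use the first bound of Proposition 1. ∎

**Proof of Theorem 2.** Take $A=[s]=[k]$. Leaves are nonempty, so $t(x)=\chi_A(x)$ whenever $A\subset J$. Hence
$$
\bar t(x)=\chi_A(x)\,\mathbb P(A\subset J\mid D_N)+\mathbb E[\nu\mid D_N].
$$
Choose an auxiliary depth $H$ satisfying (2). By Proposition 1, the last term has second moment at most $d^{\sigma+o(1)}/N$, and $\sigma>0$ is arbitrary.

By Proposition 2, $\mathbb P(A\subset J\mid D_N)/\mu$ is bounded below by a variable that tends to $(1-\sigma/a)^k$ in mean. For an upper bound, repeat (12) with the sum over all $h$. The $h$-th term now carries the probability of reaching depth $h$, which is at most $\min(1,2^sN2^{-h})$. This gives $\mathbb P(A\subset J)\le(1+o(1))\mu$. Letting $\sigma\to0$ shows that $\mathbb E|R_1|\to0$. ∎

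### A.3. Proofs to Section 4

**Proof of Corollary 1.** Given the data, the trees are iid and bounded, so $\hat t_B-\bar t=O_{\mathbb P}(B^{-1/2})=o_{\mathbb P}(\mu)$. In (a), Theorem 1 gives
$$
\hat t_B(\mathbf Z)=\bar y+\mu f_k(\mathbf Z)+o_{\mathbb P}(\mu+N^{-1/2}).
$$
The variable $\sqrt N\bar y$ is asymptotically standard normal and independent of the new observation, which proves (a). The conditions in (b) and (c) make $R_2=o_{\mathbb P}(\mu)$. In (c) also $\bar y=o_{\mathbb P}(\mu)$. ∎

**Proof of Corollary 2.** Since $a>2\kappa$, we have $\bar t(\mathbf Z)=\mu(y+o_{\mathbb P}(1))$, and the first claim follows as above.

The $\chi^2$-divergence between $B$ iid signs with mean $u$ and $B$ fair signs is $(1+u^2)^B-1$. If $B\mu^2\to0$, then given the data and the new observation, the votes are within $o_{\mathbb P}(1)$ of fair coins in total variation. ∎

**Proof of Corollary 3.** (a) The held-out class-wise error tends in probability to that of $g$, which is $(1-\Gamma)/2$. Moreover $\hat\sigma\to0$.

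(b) Trees omitting row $i$ are grown from $N$ draws among the other $N-1$ rows, a case covered by our proofs. With probability tending to one there are at least $B/4$ of them. So the OOB prediction $\hat g_i$ equals $g(\mathbf Z_i)$ with probability tending to one, and the observed OOB error tends to $(1-\Gamma)/2$. It remains to show that the OOB error after a random permutation tends to $1/2$.

First take $f=0$. Consider the mean vote at $\mathbf Z_1$ of a tree omitting row 1, and that of a tree omitting rows 1 and 2. By Proposition 1 and the upper bound on $B$, both are $o_{\mathbb P}(B^{-1/2})$. The mean vote of a tree that omits row 1 and contains row 2 is a linear combination of these two with bounded coefficients, so it has the same order.

Condition on the data and on which trees contain rows 1 and 2. As in the previous proof, the relevant votes of the trees containing exactly one of these rows can be replaced by fair coins, at a cost of $o_{\mathbb P}(1)$ in total variation. After this replacement, the predictions $\hat g_1,\hat g_2$ with cutoff $1/2$ are independent of $(y_1,y_2)$. Changing the cutoff to $\hat\pi$ affects them with probability $o(1)$, because $\bar y=o_{\mathbb P}(B^{-1/2})$.

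Thus $\mathbb E[y_1y_2\hat g_1\hat g_2]\to0$, and $N^{-1}\sum y_i\hat g_i\to0$ in mean square. Since $\bar y\to0$, the class-wise OOB error tends to $1/2$.

For general $f$, let $n_+$ be the number of positive labels. With respect to the model $f=0$, the permuted data have density
$$
\frac{\mathbb P(n_+=r\mid\mathbf Z_1,\dots,\mathbf Z_N)}{\mathbb P(n_+=r)}\qquad\text{on }\{n_+=r\}.
$$
Since $|f|<1$ somewhere, with probability tending to one a fixed fraction of the labels share a conditional success probability in $(0,1)$. The numerator is then $O(N^{-1/2})$. For each fixed $C$, the denominator is at least a constant times $N^{-1/2}$ when $|r-N/2|\le C\sqrt N$. The law of the permuted data is therefore contiguous to the model $f=0$, and the permuted OOB error also tends to $1/2$. ∎
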